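\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\spn}{span}

\title{On Terminal Embeddings of Sets of Positive Reach and Other Flat Sets:\\ Beyond the Gaussian Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every compact set $X\subseteq\R^d$ of reach at least $\tau>0$ and dimension at most $k$, manifold or not, has a Lipschitz terminal embedding with distortion $\eps$ into $\cO(\eps^{-2}(k\log(2k/\eps)+\log N))$ dimensions, where $N$ is the covering number of $X$ at scale $\tau/4$. In general such an embedding must be nonlinear on $X$ itself: there are examples with $k=2$ and bounded $N$ for which no linear map reduces the dimension at all. The result follows from a dimension reduction theorem for arbitrary compact sets whose Jones square function, which sums the squared relative deviations from $k$-planes over all scales below a given one, is uniformly smaller than a fixed power of $\eps/2k$. We also deduce that a subset of Hilbert space with uniformly bounded Jones square function embeds bi-Lipschitzly into a Euclidean space if and only if it is doubling.
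\end{abstract}

\section{Introduction}

Fix $X\subseteq\R^d$ and $\eps\in(0,1)$. A map $f\colon X\to\R^m$ is an \emph{embedding with distortion $\eps$} if
\begin{equation}\label{eq:emb}
(1-\eps)\|x-y\|\le\|f(x)-f(y)\|\le(1+\eps)\|x-y\|
\end{equation}
for all $x,y\in X$. If $f$ is defined on $\R^d$ and \eqref{eq:emb} holds for all $x\in X$ and all $y\in\R^d$, then $f$ is a \emph{terminal embedding} of $X$. For a set of $n$ points, $m=\cO(\eps^{-2}\log n)$ is enough in both senses \cite{JL,NN}.

For infinite sets, the standard substitute for $\log n$ is the squared Gaussian width of the unit secants, where
\[
S_X=\overline{\left\{\tfrac{x-y}{\|x-y\|}\colon x\ne y\in X\right\}},\qquad \omega(S_X)=\mathbb E\sup_{v\in S_X}\langle g,v\rangle,
\]
and $g$ is a standard Gaussian vector. Chiclana, Iwen and Roach \cite{CIR} obtained terminal embeddings with $m=\cO(\eps^{-2}\omega(S_X)^2)$. Brugiapaglia, Chiclana, Hoheisel and Iwen \cite{BCHI} made them locally H\"older near $X$ when $X$ has positive reach. Here the \emph{reach} of a closed set $X$ is the supremum of those $t$ for which every point at distance less than $t$ from $X$ has a unique nearest point in $X$ \cite{Fed}. These embeddings are linear on $X$. The introduction of \cite{BCHI} asks how small $m$ can be for a given set, and how much can be gained by embedding the set itself nonlinearly.

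\subsection{Motivation for going beyond the Gaussian width}

When $X$ is a closed submanifold, $\omega(S_X)$ is controlled by the dimension, volume and reach of $X$ \cite{IST}, because nearby points have nearby tangent planes. A general set of positive reach need not behave in this way. It may have cusps and thin sheets, its dimension may change from point to point, and sheets that are arbitrarily close together may point in unrelated directions. We will see that the Gaussian width can then be as large as that of the whole sphere.

What such a set does retain is \emph{flatness}: inside each small ball it lies close to some plane of low dimension. We show that flatness is enough for dimension reduction, even when the planes of different balls are unrelated.

\subsection{Contributions}

Throughout, $k\ge1$ is an integer, $B(x,r)$ is a closed ball, and $N(X,r)$ is the least number of balls of radius $r$ centered in $X$ that cover $X$. Constants in $\cO(\cdot)$ are absolute. A set of positive reach has \emph{dimension at most $k$} if each of its tangent cones $\Tan(X,x)$ spans at most $k$ dimensions. This agrees with the usual notion of dimension \cite[Remark 4.15]{Fed}.

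\begin{theorem}[Positive reach]\label{thm:reach}
Let $X\subseteq\R^d$ be compact, with reach at least $\tau>0$ and dimension at most $k$, and let $\eps\in(0,1)$. Then $X$ has a terminal embedding $f\colon\R^d\to\R^m$ with distortion $\eps$ and
\[
m=\cO\Big(\eps^{-2}\big(k\log(2k/\eps)+\log N(X,\tau/4)\big)\Big).
\]
The map $f$ is $C^\infty$ on $\R^d\setminus X$, and it is Lipschitz on $\R^d$ with a constant depending on $d$ and $\eps$.
\end{theorem}

No bound of this kind holds for maps that are linear on $X$.

\begin{proposition}\label{prop:linear}
For every $d\ge3$ there is a compact set $X\subseteq\R^d$ of dimension $2$ and reach at least $1/4$ such that $N(X,1/16)\le20$ and $S_X=S^{d-1}$.
\end{proposition}

For this set $\omega(S_X)^2$ has order $d$, and a linear embedding with any distortion $\eps<1$ is injective on $\R^d$, so it needs $m\ge d$. Theorem~\ref{thm:reach} gives a terminal embedding with $m=\cO(\eps^{-2}\log(2/\eps))$.

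\begin{remark}
An $n$-point set has dimension $0$, and $N(X,\tau/4)=n$ when $\tau$ is its reach. Some such sets need $m\ge c\,\eps^{-2}\log n$ when $\eps>n^{-0.49}$ \cite{LN}. So in that range of $\eps$, Theorem~\ref{thm:reach} is optimal in the worst case as soon as $\log N\ge k\log(2k/\eps)$. We do not know whether the factor $\log(2k/\eps)$ can be removed, as it can for closed manifolds.
\end{remark}

Our main result assumes nothing about reach. For $x\in X$ and $r>0$, the \emph{Jones number} \cite{Jones}
\[
\beta_X(x,r)=\frac1r\,\inf_{\dim E\le k}\ \sup_{y\in X\cap B(x,r)}\dist(y-x,E)\in[0,1],
\]
where $E$ runs over linear subspaces, measures how far $X\cap B(x,r)$ is from lying in a $k$-plane. The set is not required to fill the plane, so it may have arbitrary holes. The integral of $\beta_X(x,r)^2$ against $dr/r$ is the \emph{Jones square function} of $X$.

\begin{theorem}[General case]\label{thm:main}
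There is an absolute constant $C_0$ with the following property. Let $X\subseteq\R^d$ be compact, $\eps\in(0,1)$ and $R>0$, and suppose that
\begin{equation}\label{eq:jones}
\int_0^{2R}\beta_X(x,r)^2\,\frac{dr}r\le\Big(\frac{\eps}{2k}\Big)^{C_0}\qquad\forall\,x\in X.
\end{equation}
Then $X$ has a terminal embedding $f\colon\R^d\to\R^m$ with distortion $\eps$, with the regularity stated in Theorem~\ref{thm:reach}, and with
\[
m=\cO\Big(\eps^{-2}\big(k\log(2k/\eps)+\log N(X,R)\big)+k^2\Big).
\]
If \eqref{eq:jones} holds with $\beta_X$ in place of $\beta_X^2$, then the term $k^2$ can be omitted.
\end{theorem}

A metric space is \emph{$\lambda$-doubling} if each ball is covered by $\lambda$ balls of half the radius. Lang and Plaut \cite{LP}, and Gupta, Krauthgamer and Lee \cite{GKL}, asked whether every doubling subset of Hilbert space embeds bi-Lipschitzly into some $\R^m$. A counterexample was recently given in \cite{OAI}. Theorem~\ref{thm:main} leads to a positive answer whenever the square function is bounded, however large the bound.

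\begin{theorem}[Bounded square function]\label{thm:LP}
Let $X$ be a $\lambda$-doubling subset of a real Hilbert space, and suppose that $\int_0^\infty\beta_X(x,r)^2\,dr/r\le M$ for all $x\in X$. Then $X$ embeds bi-Lipschitzly into some $\R^m$, where $m$ and the bi-Lipschitz constant depend only on $\lambda$, $k$ and $M$.
\end{theorem}

The doubling hypothesis is necessary, since every bi-Lipschitz copy of a subset of $\R^m$ is doubling.

\subsection{Previous work}

Random linear embeddings of manifolds were studied by Baraniuk and Wakin \cite{BW}, with later improvements in \cite{Cla,EW,IST}. Proposition~\ref{prop:linear} shows that these results do not extend to all sets of positive reach. Zolotov \cite{Zol} embeds bi-Lipschitzly every space in which the directions seen from each point are uniformly totally bounded. That class contains the compact sets of positive reach, but the theorem gives neither distortion near $1$ nor explicit dimensions.

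In geometric measure theory, Reifenberg \cite{Rei} parametrized sets that are close to planes in the two-sided sense. The parametrization is bi-Lipschitz when the Jones square function is bounded; see \cite{DT}, and \cite{ENV} for Hilbert spaces. David and Toro \cite{DT} allow holes, provided that the planes are chosen coherently across locations and scales, and they show by example that some coherence is needed for a parametrization by $\R^k$. Theorems~\ref{thm:main} and~\ref{thm:LP} replace coherence by a bounded number of extra dimensions.

Our construction runs a Reifenberg-type iteration from fine scales to coarse ones. Each step flattens the set and records what has been removed, much as in geometric multi-resolution analysis \cite{ACM}. We flatten by ridge regression onto a few actual secants of $X$, instead of projecting onto an approximating plane. A direction is then kept only to the extent that $X$ really extends in that direction, and this is why coherence is not needed. The squared lengths of the removed parts telescope, and we store all of these parts in a fixed number of coordinates.

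Several ingredients are borrowed. Restoring lost length in directions normal to the map built so far goes back to Nash \cite{Nash}. Tao \cite{Tao} used such orthogonality across scales to keep an embedding dimension bounded, and Naor and Neiman \cite{NaNe} applied the Lov\'asz local lemma one scale at a time. Our partitions of unity come from the random partitions of \cite{CKR,GKL}. The extension from $X$ to $\R^d$ uses the minimax argument of \cite{MMMR,NN}. The induction that proves Theorem~\ref{thm:LP} is modeled on the one in \cite{Zol}.

\subsection{Roadmap}

Section~\ref{sec:con} builds a sequence of approximate embeddings, and Section~\ref{sec:dist} estimates their derivatives. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Section~\ref{sec:reach} treats sets of positive reach, and Section~\ref{sec:LP} proves Theorem~\ref{thm:LP}.

\section{Constructing embeddings via multiscale ridge regression}\label{sec:con}

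In Sections~\ref{sec:con}--\ref{sec:main} we assume that $\eps$ is below a small absolute constant, and we obtain distortion $\cO(\eps)$. Rescaling $\eps$ then gives Theorem~\ref{thm:main}. We write $A\lesssim B$ if $A\le KB$, where $K=(2k)^C$ and $C$ is absolute. Set
\[
\rho=(\eps/2k)^{C_1},\qquad r_j=\rho^jR/20\quad(j\ge0).
\]
Only finitely many factors $K$ occur, and none depends on $C_1$. We choose the absolute constant $C_1$ so that $K\rho\le\eps^2$ for all of them.

Write $\beta=\beta_X$. By taking $C_0$ large, we may assume that $\int_0^{2R}\beta(x,r)^2\,dr/r\le\rho^{100}$ for all $x\in X$. We speak of the \emph{Dini case} when the same holds with $\beta$ in place of $\beta^2$; since $\beta\le1$, this is a special case. As $r\beta(x,r)$ is nondecreasing in $r$,
\begin{equation}\label{eq:mono}
\beta(x,r)^2\le3\int_r^{2r}\beta(x,t)^2\,\frac{dt}t,\qquad \beta(x,r)\le2\int_r^{2r}\beta(x,t)\,\frac{dt}t .
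\end{equation}
In particular $\beta(x,r)\le2\rho^{50}$ for $r\le R$.

A \emph{secant} of a set is a difference of two of its points. A set is \emph{$s$-separated} if its points are at mutual distance greater than $s$. We use the Lov\'asz local lemma \cite{AS} in the following form: finitely many events can be avoided simultaneously if each has probability at most $p$, each is mutually independent of all but $\Delta$ of the others, and $ep(\Delta+1)\le1$.

\subsection{Scales and partitions of unity}

\begin{lemma}\label{lem:pack}
Suppose that $\beta(x,r)\le1/8$ for all $x\in X$ and $r\le R_*$. If $0<s\le r\le R_*$, then $X\cap B(x,r)$ is covered by $(2r/s)^{4k}$ balls of radius $s$ centered in $X$, and its $s$-separated subsets have at most $(4r/s)^{4k}$ points.
\end{lemma}

\begin{proof}
An $r/2$-separated subset of $X\cap B(x,r)$ projects to an $r/4$-separated subset of a ball of radius $r$ and dimension at most $k$. It therefore has at most $9^k$ points, and so $9^k$ balls of radius $r/2$ cover $X\cap B(x,r)$. Iteration gives the first claim. The second follows by covering with balls of radius $s/2$.
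\end{proof}

For $x\in X$, let $b_j(x)$ be the least number such that all secants of $X\cap B(x,20r_j)$ lie within $b_j(x)$ of some subspace of dimension at most $k$. Fix such a subspace $E_j(x)$. Then $b_j(x)\le40r_j\beta(x,20r_j)$. The next lemma chooses a resolution $h_j$ well above this error.

\begin{lemma}\label{lem:h}
There are positive numbers $h_j(x)$ and $\theta_j(x)$, for $j\ge0$ and $x\in X$, such that the following hold whenever $j\ge1$ and $x,x'\in X$ satisfy $\|x-x'\|\le10r_j$:
\begin{gather}
b_j(x)\le\rho^{10}h_j(x),\qquad h_j(x')\le h_{j-1}(x)\le\tfrac2\rho\,h_j(x)\le\theta_j(x)r_j,\label{eq:h}\\
\theta_j(x)\le2\theta_{j-1}(x),\qquad \Big(\sum_{i\ge0}\theta_i(x)^2\Big)^{1/2}\le\rho^{30}.\label{eq:theta}
\end{gather}
In the Dini case we also have $\sum_i\theta_i(x)\le\rho^{30}$.
\end{lemma}

\begin{proof}
Put $h_0(x)=\rho^{39}r_0$ and
\[
h_j(x)=\max\big\{\tfrac\rho2h_{j-1}(x),\ \rho^{-10}b_j(x)\big\},\qquad \theta_j(x)=\frac2\rho\sum_{i\ge j}2^{j-i}\,\frac{h_i(x)}{r_i}.
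\]
The inequality $h_j(x')\le h_{j-1}(x)$ holds for $j=1$ because $b_1(x')\le80\rho^{50}r_1$. It follows for all $j$ by induction, since $B(x',20r_j)\subseteq B(x,20r_{j-1})$ gives $b_j(x')\le b_{j-1}(x)$.

The numbers $t_j=h_j(x)/r_j$ satisfy $t_j\le t_{j-1}/2+40\rho^{-10}\beta(x,20r_j)$. By \eqref{eq:mono}, their $\ell^2$ norm is at most $2(\rho^{39}+80\rho^{40})$, and in the Dini case so is their $\ell^1$ norm. The corresponding norm of $(\theta_j(x))_j$ is at most $4/\rho$ times larger. The remaining claims are immediate.
\end{proof}

Let $C_j$ be a maximal $r_j$-separated subset of $X$, and let $\Omega_j=\{z\colon\dist(z,X)<8r_{j+1}\}$. The usual partition of unity on $\Omega_j$ has overlap exponential in $k$. We need one whose overlap is polynomial.

\begin{lemma}\label{lem:pou}
For each $j\ge1$ there are finitely many smooth functions $\psi_\alpha$ on $\Omega_j$, indexed by $\alpha\in A_j$, and centers $c_\alpha\in C_j$, with the following properties.
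\begin{enumerate}
\item[(i)] We have $\sum_\alpha\psi_\alpha^2=1$, and $\|D^n\psi_\alpha\|\lesssim r_j^{-n}$ for $n\le3$. The function $\psi_\alpha$ vanishes outside $B(c_\alpha,\frac52r_j)$. Each point of $C_j$ is the center of $\lesssim1$ indices.
\item[(ii)] For $x\in X$, the set $A_j(x)$ of those $\alpha$ for which $\psi_\alpha$ is not identically zero on $B(x,7r_{j+1})$ has $\lesssim1$ elements. These satisfy $\|c_\alpha-x\|\le3r_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r_j$, $L=12k$, $s=r/(10L)$ and $R_l=(1+l/L)r$. For $y\in X$, the set $C_j\cap B(y,r)$ is nonempty, and $|C_j\cap B(y,2r)|\le2^L$ by Lemma~\ref{lem:pack}. Hence
\begin{equation}\label{eq:goodl}
|C_j\cap B(y,R_{l+1})|\le2\,|C_j\cap B(y,R_l)|\quad\text{for some }0\le l<L.
\end{equation}
Let $Z$ be a maximal $s$-separated subset of $X$. In each of $n_0$ rounds, give the points of $C_j$ independent uniform priorities in $[0,1]$. For $\alpha=(p,l,c)$, put $c_\alpha=c$. Let $Z_\alpha$ consist of those $y\in Z\cap B(c,R_l)$ for which $c$ has the highest priority in $C_j\cap B(y,R_{l+1})$ in round $p$.

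Two sets with the same $(p,l)$ and different centers are more than $r/L=10s$ apart, since otherwise each center would have higher priority than the other. By \eqref{eq:goodl}, a given $y\in Z$ lies in no $Z_\alpha$ with probability at most $2^{-n_0}$. This event involves only the priorities in $B(y,2r)$, so it is independent of all but $(160L)^{4k}$ of the others. By the local lemma, with $n_0=\cO(k^2)$ rounds we can arrange that the sets $Z_\alpha$ cover $Z$. Let $A_j$ index the nonempty ones.

With $\kappa=1+\log|Z_\alpha|\lesssim1$, define
\[
g_\alpha(z)=-\frac1\kappa\log\sum_{y\in Z_\alpha}e^{-\kappa\|z-y\|^2/s^2},\qquad\text{so that}\qquad 0\le\frac{\dist(z,Z_\alpha)^2}{s^2}-g_\alpha(z)\le1 .
\]
Fix a smooth $\eta\colon\R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[8,\infty)$. Then $\chi_\alpha=\eta\circ g_\alpha$ equals $1$ within distance $2s$ of $Z_\alpha$ and vanishes beyond distance $3s$. The derivatives of $\kappa g_\alpha$ are polynomials in weighted averages of products of derivatives of the exponents. On the support of $\chi_\alpha$ we have $\|z-y\|\le5r$ for all $y\in Z_\alpha$, and so $\|D^n\chi_\alpha\|\lesssim r^{-n}$ for $n\le3$.

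Since $8r_{j+1}\le s$, some $\chi_\alpha$ equals $1$ at each point of $\Omega_j$. Also, a ball of radius $7r_{j+1}$ meets the support of at most one $\chi_\alpha$ for each $(p,l)$. Take $\psi_\alpha=\chi_\alpha/(\sum_\gamma\chi_\gamma^2)^{1/2}$.
\end{proof}

\subsection{One flattening step}

Let $j\ge1$ and $c\in C_j$. There are secants $s_1,\dots,s_k$ of $X\cap B(c,10r_j)$ such that every secant $s$ of this set has the form
\begin{equation}\label{eq:span}
s=\sum_lt_ls_l+e,\qquad|t_l|\le1,\quad\|e\|\le(k+1)b_j(c).
\end{equation}
To find them, project all the secants onto $E_j(c)$. Among the projections choose a basis of their span with maximal volume, and pad it with zeros. Cramer's rule then gives $|t_l|\le1$.

Let $V_c$ be the $d\times k$ matrix with columns $s_l/h_j(c)$. For $\alpha\in A_j$ put
\[
V_\alpha=V_{c_\alpha},\qquad Q_\alpha=(I+V_\alpha V_\alpha^T)^{-1},\qquad\|v\|_\alpha=\|Q_\alpha^{1/2}v\|\le\|v\|.
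\]
The vectors $Q_\alpha v$ and $V_\alpha^TQ_\alpha v$ are the residual and the coefficients in the ridge regression of $v$ on the columns of $V_\alpha$. They satisfy
\begin{equation}\label{eq:ridge}
v=Q_\alpha v+V_\alpha(V_\alpha^TQ_\alpha v),\qquad\|v\|_\alpha^2=\|Q_\alpha v\|^2+\|V_\alpha^TQ_\alpha v\|^2 .
\end{equation}
Since $\|Q_\alpha^{1/2}V_\alpha\|\le1$, it follows from \eqref{eq:span} that
\begin{equation}\label{eq:secant}
\|s\|_\alpha\lesssim h_j(c_\alpha)\quad\text{for every secant $s$ of }X\cap B(c_\alpha,10r_j).
\end{equation}

On $\Omega_j$ we define the \emph{flattening map} $\pi_j$ and the \emph{details} $u_\alpha$ by
\begin{gather*}
n_\alpha(z)=Q_\alpha(z-c_\alpha),\qquad \bar n(z)=\sum_{\alpha\in A_j}\psi_\alpha(z)^2n_\alpha(z),\qquad\pi_j(z)=z-\bar n(z),\\
u_\alpha(z)=\psi_\alpha(z)\big(n_\alpha(z),\ \sqrt2\,V_\alpha^Tn_\alpha(z),\ n_\alpha(z)-\bar n(z)\big)\in\R^d\oplus\R^k\oplus\R^d .
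\end{gather*}
The map $\pi_j$ moves points by at most $3r_j$, so $\pi_j(\Omega_j)\subseteq\Omega_{j-1}$. If we differentiate while holding the $\psi_\alpha$ fixed, we obtain $I-\bar Q(z)$ from $\pi_j$ and $L_\alpha(z)$ from $u_\alpha$, where
\[
\bar Q(z)=\sum_{\alpha\in A_j}\psi_\alpha(z)^2Q_\alpha,\qquad L_\alpha(z)v=\psi_\alpha(z)\big(Q_\alpha v,\ \sqrt2\,V_\alpha^TQ_\alpha v,\ Q_\alpha v-\bar Q(z)v\big).
\]
The details are designed to record exactly the length that is lost. Indeed, \eqref{eq:ridge} gives
\begin{equation}\label{eq:pyth}
a_j(z,v)^2:=\sum_{\alpha\in A_j}\|L_\alpha(z)v\|^2=2\langle\bar Qv,v\rangle-\|\bar Qv\|^2=\|v\|^2-\|v-\bar Qv\|^2 .
\end{equation}
Since $0\preceq\bar Q\preceq I$, we also have $\langle\bar Qv,v\rangle\le a_j(z,v)^2\le\|v\|^2$.

All of our estimates are made relative to a base point $x\in X$, and we abbreviate $\theta_j=\theta_j(x)$. The sets
\[
U_j(x)=\conv\big(X\cap B(x,5r_{j+1})\big)+B(0,\theta_jr_j)\subseteq B(x,6r_{j+1})
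\]
are compact and convex, and they decrease with $j$. By \eqref{eq:secant} and \eqref{eq:h},
\begin{equation}\label{eq:amp}
\|z-c_\alpha\|_\alpha\lesssim\theta_jr_j\qquad\text{for }z\in U_j(x),\ \alpha\in A_j(x).
\end{equation}
For $j\ge1$ we use two seminorms. Both are small on directions in which $X$ is thick near $x$:
\[
[v]_j=\max_{\alpha\in A_j(x)}\|v\|_\alpha+\theta_j\|v\|,\qquad
\mu_j(v)=[v]_j+\rho^{-10}\Big(\theta_j\|v\|+\sup_{x'\in X\cap B(x,10r_j)}\dist(v,E_j(x'))\Big).
\]
Note that $[v]_j\le2\|v\|$. If $v=\sum_lt_ls_l+e$, where the $s_l$ are any finitely many secants of $X\cap B(x,r_j)$, then \eqref{eq:secant} and \eqref{eq:h} give
\begin{equation}\label{eq:mu}
\mu_j(v)\lesssim h_{j-1}(x)\sum_l|t_l|+\rho^{-10}\big(\|e\|+\theta_j\|v\|\big).
\end{equation}

\begin{lemma}\label{lem:step}
Let $j\ge1$, $z\in U_j(x)$, $v\in\R^d$ and $v'=D\pi_j(z)v$.
\begin{enumerate}
\item[(i)] If $G$ is $\pi_j-\mathrm{id}$ or some $u_\alpha$ with $\alpha\in A_j$, then $\|G(z)\|\lesssim\theta_jr_j$, and for $1\le n\le3$,
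\[
\|D^nG(z)(v^1,\dots,v^n)\|\lesssim r_j^{1-n}\sum_{p=1}^n[v^p]_j\prod_{p'\ne p}\|v^{p'}\|.
\]
Moreover, $\pi_j(z)\in U_{j-1}(x)$.
\item[(ii)] $\|Du_\alpha(z)v-L_\alpha(z)v\|\lesssim\theta_j\|v\|$.
\item[(iii)] $\big|\|v'\|^2+a_j(z,v)^2-\|v\|^2\big|\lesssim\theta_j\|v\|\,[v]_j$.
\item[(iv)] If $j\ge2$, then $\mu_{j-1}(v')\lesssim\rho^{-3}a_j(z,v)+\rho^{-10}(\theta_j\|v\|+\theta_{j-1}\|v'\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $z$, the map $G$ is a sum of $\lesssim1$ terms $\chi(z)MQ_\gamma^{1/2}(z-c_\gamma)$. Here $\gamma\in A_j(x)$, $M$ is a fixed matrix of norm at most $2$, and $\chi$ is a product of at most three of the functions $\psi$. The Leibniz rule and \eqref{eq:amp} give (ii) and the bounds in (i). The inclusion in (i) follows because $\theta_jr_j\le2\rho\,\theta_{j-1}r_{j-1}$.

Next, $v'=v-\bar Qv+e$, where
\[
e=-\sum_\alpha\langle\nabla(\psi_\alpha^2)(z),v\rangle\,Q_\alpha(z-c_\alpha),\qquad\|e\|\lesssim\theta_j\|v\|.
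\]
For $\alpha\in A_j(x)$ we have
\[
|\langle v-\bar Qv,Q_\alpha(z-c_\alpha)\rangle|\le\|v-\bar Qv\|_\alpha\|z-c_\alpha\|_\alpha\lesssim[v]_j\,\theta_jr_j .
\]
Thus $|\langle v-\bar Qv,e\rangle|\lesssim\theta_j\|v\|[v]_j$, and (iii) follows from \eqref{eq:pyth}.

By \eqref{eq:ridge}, $v-\bar Qv=\sum_\alpha\psi_\alpha^2V_\alpha(V_\alpha^TQ_\alpha v)$, and
\[
\sum_\alpha\psi_\alpha^2\|V_\alpha^TQ_\alpha v\|\le\langle\bar Qv,v\rangle^{1/2}\le a_j(z,v).
\]
The columns of $V_\alpha$ are secants of $X\cap B(x,r_{j-1})$ divided by $h_j(c_\alpha)$. By \eqref{eq:h}, $h_{j-2}(x)\le(2/\rho)^3h_j(c_\alpha)$. So (iv) follows from \eqref{eq:mu}.
\end{proof}

\subsection{Storing the details}

Let $q$ be an even integer with $q\ge C\eps^{-2}k\log(1/\rho)$, where $C$ is a large absolute constant. Outside the Dini case we also require $q\ge2(k+k^2)$. Take the least such $q$. Our intermediate target is the orthogonal sum
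\[
\mathcal H=\R^d\oplus H_0\oplus\dots\oplus H_9,\qquad H_i\cong\R^q .
\]
Level $j$ will use the block $H_{j\bmod10}$.

\begin{lemma}\label{lem:random}
Let $j\ge1$, and let $Y_\alpha\subseteq\mathcal H$, for $\alpha\in A_j$, be subspaces of dimension at most $q/2$. There are linear maps $\nu_\alpha\colon\R^{2d+k}\to H_{j\bmod10}\cap Y_\alpha^\perp$ with $\|\nu_\alpha\|\le2$ such that $T_j=\sum_{\alpha\in A_j}\nu_\alpha u_\alpha$ satisfies
\[
\big|\|DT_j(z)v\|-a_j(z,v)\big|\le\eps\,a_j(z,v)+\rho^8\mu_j(v)
\]
for all $x\in X$, $z\in U_j(x)$ and $v\in\R^d$.
\end{lemma}

\begin{proof}
Let $P_\alpha$ be the orthogonal projection onto $W_\alpha=E_j(c_\alpha)\oplus\R^k\oplus E_j(c_\alpha)$. Let $\nu_\alpha$ vanish on $W_\alpha^\perp$. On $W_\alpha$, let it be a random map with independent $\mathcal N(0,2/q)$ entries into a fixed subspace of $H_{j\bmod10}\cap Y_\alpha^\perp$ of dimension $q/2$. Choose these maps independently, and write $\nu\xi=\sum_\alpha\nu_\alpha\xi_\alpha$.

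For a unit vector $\xi\in\bigoplus_\alpha W_\alpha$, the Gaussian vector $\nu\xi$ has a covariance of trace $1$ and norm at most $2/q$. Bernstein's inequality and a $1/4$-net \cite[Theorem 2.8.2 and Section 4.4]{Ver} then give the following. On a fixed subspace of $\bigoplus_\alpha W_\alpha$ of dimension at most $3k$, the inequality
\begin{equation}\label{eq:iso}
\big|\|\nu\xi\|-\|\xi\|\big|\le\eps\|\xi\|
\end{equation}
holds for all $\xi$, except with probability at most $2\cdot9^{3k}e^{-c\eps^2q}$.

Let $\mathcal N_j$ be a maximal $\rho^{10}r_j$-separated subset of $\bigcup_xU_j(x)$. For $p\in\mathcal N_j$, fix $x_p\in X$ with $p\in U_j(x_p)$. Put $\Gamma(z)v=(P_\alpha L_\alpha(z)v)_\alpha$, so that $\|\Gamma(z)\|\le1$. Call $p$ \emph{bad} if \eqref{eq:iso} fails on $\Gamma(p)E_j(x_p)$, or on some $W_\alpha$ with $\|c_\alpha-x_p\|\le5r_j$. This involves $\lesssim20^{4k}$ subspaces, and only those $\nu_\alpha$ with $\|c_\alpha-x_p\|\le5r_j$.

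The event that $p$ is bad is therefore independent of the events for all $p'$ with $\|x_p-x_{p'}\|>10r_j$. The remaining points $p'$ lie in $B(x_p,11r_j)$ and within $2\rho^{30}r_j$ of $x_p+E_j(x_p)$, so there are at most $\rho^{-11k}$ of them. By the local lemma and the choice of $q$, we can fix the $\nu_\alpha$ so that no point is bad. Every center $c_\alpha$ is within $7r_{j+1}$ of some $x_p$, so $\|\nu_\alpha\|\le2$ for all $\alpha$.

Now let $z\in U_j(x)$, $\mu=\mu_j(v)$ and $\xi=(L_\alpha(z)v)_\alpha$, so that $\|\xi\|=a_j(z,v)$. For $\alpha,\gamma\in A_j(x)$, the columns of $V_\gamma$ lie within $b_j(c_\alpha)/h_j(c_\gamma)\le2\rho^9$ of $E_j(c_\alpha)$. By \eqref{eq:ridge}, $\dist(Q_\gamma v,E_j(c_\alpha))\lesssim\rho^9\mu$. Hence $\|\xi-\Gamma(z)v\|\lesssim\rho^9\mu$.

Choose $p\in\mathcal N_j$ with $\|z-p\|\le\rho^{10}r_j$. Then $p\in B(x,7r_{j+1})$ and $\|\Gamma(z)v-\Gamma(p)v\|\lesssim\rho^{10}[v]_j$. Since $\|x-x_p\|\le10r_j$, the projection $\tilde v$ of $v$ onto $E_j(x_p)$ satisfies $\|v-\tilde v\|\le\rho^{10}\mu$. Thus $\tilde\xi=\Gamma(p)\tilde v$ satisfies $\|\xi-\tilde\xi\|\lesssim\rho^9\mu$. Both vectors are supported on $A_j(x)$, where $\nu$ has norm $\lesssim1$. With Lemma~\ref{lem:step}(ii), this gives $\|DT_j(z)v-\nu\tilde\xi\|\lesssim\rho^9\mu$. Finally, apply \eqref{eq:iso} to $\tilde\xi$.
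\end{proof}

We define smooth maps $f_j\colon\Omega_j\to\mathcal H$ recursively by
\begin{equation}\label{eq:fj}
f_0(z)=(z,0),\qquad f_j=f_{j-1}\circ\pi_j+T_j .
\end{equation}
Here $T_j$ comes from Lemma~\ref{lem:random} with the following subspaces. If $j\le10$, take $Y_\alpha=\{0\}$. If $j>10$, write $\ell=j-10$ and $E=E_\ell(c_\alpha)$, and take
\begin{equation}\label{eq:Y}
Y_\alpha=Df_\ell(c_\alpha)E+\spn\{D^2f_\ell(c_\alpha)(v,w)\colon v,w\in E\}.
\end{equation}
In the Dini case we omit the second summand. In either case $\dim Y_\alpha\le q/2$.

\section{Distortion estimates}\label{sec:dist}

Fix $x\in X$. The \emph{chain} of a point $z\in U_J(x)$ and a vector $v\in\R^d$ is defined by
\[
z_J=z,\quad v_J=v,\qquad z_{j-1}=\pi_j(z_j),\quad v_{j-1}=D\pi_j(z_j)v_j\qquad(1\le j\le J).
\]
By Lemma~\ref{lem:step}(i), $z_j\in U_j(x)$. We abbreviate $a_j=a_j(z_j,v_j)$ and $\mu_j=\mu_j(v_j)$. By \eqref{eq:fj},
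\begin{equation}\label{eq:Df}
Df_J(z)v=(v_0,0)+\sum_{j=1}^JDT_j(z_j)v_j .
\end{equation}
We first show that the lost lengths add up correctly. We then show that the terms of \eqref{eq:Df} are nearly orthogonal.

\subsection{The lost lengths telescope}

\begin{lemma}\label{lem:bessel}
Every chain satisfies $\|v_j\|\le2\|v\|$ for all $j$, as well as
\[
\Big|\|v_0\|^2+\sum_{j=1}^Ja_j^2-\|v\|^2\Big|\le\rho\|v\|^2,\qquad\Big(\sum_{j=1}^{J-1}\mu_j^2\Big)^{1/2}\lesssim\rho^{-3}\|v\|.
\]
\end{lemma}

\begin{proof}
Let $M=\max_j\|v_j\|$ and $a^2=\sum_ja_j^2$. By Lemma~\ref{lem:step}(iv) and \eqref{eq:theta},
\[
\Big(\sum_{j<J}\mu_j^2\Big)^{1/2}\lesssim\rho^{-3}a+M .
\]
Also $[v_J]_J\le2M$. By the Cauchy--Schwarz inequality, the sum $\mathcal E$ over $j$ of the left sides in Lemma~\ref{lem:step}(iii) satisfies
\[
\mathcal E\lesssim\rho^{30}M(M+\rho^{-3}a)\lesssim\rho^{27}(M^2+a^2).
\]
Telescoping gives $\big|\|v_l\|^2+\sum_{j>l}a_j^2-\|v\|^2\big|\le\mathcal E$ for every $l$. Hence $M^2+a^2\le2\|v\|^2+2\mathcal E$, and so $M^2+a^2\le3\|v\|^2$. All three claims follow.
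\end{proof}

By Lemma~\ref{lem:step}(i), $\|v_{l-1}-v_l\|\lesssim[v_l]_l$. Therefore
\begin{equation}\label{eq:drift}
\big|[v_i]_i-[v_\ell]_i\big|\le2\|v_i-v_\ell\|\lesssim\sum_{l=i+1}^\ell[v_l]_l\qquad(1\le i\le\ell\le J).
\end{equation}

\begin{lemma}\label{lem:higher}
Suppose that $\|Df_i\|\lesssim1$ on $U_i(x)$ for all $i<J$. Then for $z\in U_J(x)$ and $n\in\{2,3\}$,
\[
\|D^nf_J(z)(v^1,\dots,v^n)\|\lesssim\sum_{i=1}^Jr_i^{1-n}\sum_{p=1}^n[v^p]_i\prod_{p'\ne p}\|v^{p'}\|.
\]
In particular, $\|D^2f_J\|\lesssim1/r_J$ on $U_J(x)$.
\end{lemma}

\begin{proof}
By the chain rule,
\[
D^2f_J(z)(v^1,v^2)=\sum_{i=1}^J\Big(Df_{i-1}(z_{i-1})\,D^2\pi_i(z_i)(v_i^1,v_i^2)+D^2T_i(z_i)(v_i^1,v_i^2)\Big).
\]
Lemmas~\ref{lem:step}(i) and~\ref{lem:bessel} give the claim for $n=2$, but with $[v_i^p]_i$ in place of $[v^p]_i$. This already shows that $\|D^2f_i\|\lesssim1/r_i$ on $U_i(x)$ for all $i\le J$.

For $n=3$, the $i$th summand consists of the two analogous terms, together with three terms like
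\[
D^2f_{i-1}(z_{i-1})\big(D^2\pi_i(z_i)(v_i^1,v_i^2),\,v_{i-1}^3\big).
\]
The same bounds give the claim for $n=3$, again with $[v_i^p]_i$ in place of $[v^p]_i$.

To remove this difference, take $\ell=J$ in \eqref{eq:drift}, multiply by $r_i^{1-n}$, and sum over $i$. Since $\sum_{i<l}r_i^{1-n}\le2\rho\,r_l^{1-n}$, the error can be absorbed. This leaves $\sum_ir_i^{1-n}[v_i]_i\le2\sum_ir_i^{1-n}[v]_i$.
\end{proof}

\subsection{Different scales are nearly orthogonal}

\begin{proposition}\label{prop:key}
Let $J\ge1$, $x\in X$ and $z\in U_J(x)$. Then $\|Df_J(z)\|\lesssim1$, and
\begin{equation}\label{eq:key}
\big|\|Df_J(z)v\|-\|v\|\big|\le3\eps\qquad\text{whenever }\|v\|\le1\text{ and }\mu_J(v)\le\rho^{-4}.
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $J$. Let $\|v\|\le1$. If $J\ge2$, then by Lemma~\ref{lem:bessel} the vector $v_{J-1}/2$ meets the conditions of \eqref{eq:key} at level $J-1$. So $\|Df_{J-1}(z_{J-1})v_{J-1}\|\le4$, which is also clear for $J=1$. Hence $\|Df_J(z)\|\le4+\|DT_J(z)\|\lesssim1$. The implied constant comes only from Lemma~\ref{lem:step}(i) and the size of $A_J(x)$, so it does not grow during the induction.

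Now assume also that $\mu_J(v)\le\rho^{-4}$. By Lemma~\ref{lem:bessel},
\begin{equation}\label{eq:musum}
\Big(\sum_{j=1}^J\mu_j^2\Big)^{1/2}\lesssim\rho^{-4}.
\end{equation}
Put $t_j=DT_j(z_j)v_j$ and $\Lambda^2=\|v_0\|^2+\sum_j\|t_j\|^2$. Lemmas~\ref{lem:random} and~\ref{lem:bessel}, with the triangle inequality in $\ell^2$, give
\begin{equation}\label{eq:diag}
\big|\Lambda-\|v\|\big|\le2\eps+2\rho .
\end{equation}
Ten consecutive levels use orthogonal blocks. So \eqref{eq:Df} gives
\begin{equation}\label{eq:cross}
\|Df_J(z)v\|^2=\Lambda^2+2\sum_{j=11}^J\big\langle t_j,\,Df_{j-10}(z_{j-10})v_{j-10}\big\rangle .
\end{equation}

Fix $j>10$ and put $\ell=j-10$. The vector $t_j$ is the sum over $\alpha\in A_j(x)$ of the vectors $\nu_\alpha Du_\alpha(z_j)v_j$. Each of these has norm $\lesssim\mu_j$ and is orthogonal to $Y_\alpha$. The $j$th inner product in \eqref{eq:cross} is therefore $\lesssim\mu_j\delta_j$ in absolute value, where
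\[
\delta_j=\max_{\alpha\in A_j(x)}\dist\big(Df_\ell(z_\ell)v_\ell,\,Y_\alpha\big).
\]

To bound $\delta_j$, fix $\alpha\in A_j(x)$ and write $c=c_\alpha$, $E=E_\ell(c)$ and $w=z_\ell-c$. Both $c$ and $z_\ell$ lie in $U_\ell(x)$, and hence in $U_i(x)$ for all $i\le\ell$. Moreover, $\|z_\ell-z_j\|\lesssim\rho^{30}r_\ell=\rho^{20}r_j$. Using \eqref{eq:amp} and \eqref{eq:h}, we obtain
\begin{equation}\label{eq:w}
\|w\|\le4r_j,\qquad[w]_i\lesssim\theta_ir_i\quad(1\le i\le\ell),\qquad\dist(w,E)\le2\theta_\ell r_\ell .
\end{equation}
By the definition of $\mu_\ell$, both $\dist(v_\ell,E)$ and $\theta_\ell\|v_\ell\|$ are at most $\rho^{10}\mu_\ell$. Also, \eqref{eq:drift} gives $[v_\ell]_i\lesssim\sum_{l=i}^\ell\mu_l$, and so
\begin{equation}\label{eq:conv}
\sum_{i=1}^\ell\rho^{j-i}[v_\ell]_i\lesssim\sum_{l=1}^\ell\rho^{j-l}\mu_l .
\end{equation}

\emph{Case 1: $Y_\alpha$ contains both summands of \eqref{eq:Y}.} Expand
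\[
Df_\ell(z_\ell)v_\ell=Df_\ell(c)v_\ell+D^2f_\ell(c)(v_\ell,w)+\mathcal R .
\]
If we replace $v_\ell$ and $w$ by their projections onto $E$, the first two terms move into $Y_\alpha$. Since $\|Df_\ell(c)\|\lesssim1$ and $\|D^2f_\ell(c)\|\lesssim1/r_\ell$, they change by $\lesssim\rho^{10}\mu_\ell$. Lemma~\ref{lem:higher} on the segment $[c,z_\ell]$, together with \eqref{eq:w}, gives
\[
\|\mathcal R\|\lesssim\sum_{i=1}^\ell r_i^{-2}\big([v_\ell]_i\,r_j^2+\|v_\ell\|\,r_j\,\theta_ir_i\big)\lesssim\sum_{i=1}^\ell\rho^{j-i}[v_\ell]_i .
\]
By \eqref{eq:conv}, $\delta_j\lesssim\sum_{l\le j-10}\rho^{j-l}\mu_l$.

\emph{Case 2: the Dini case.} As before, $\dist(Df_\ell(c)v_\ell,Y_\alpha)\lesssim\rho^{10}\mu_\ell$. By \eqref{eq:w},
\[
[w]_i\lesssim\min\{\theta_ir_i,r_j\}\le r_i\,\theta_i^{1/2}\rho^{(j-i)/2}.
\]
We bound $(Df_\ell(z_\ell)-Df_\ell(c))v_\ell$ by Lemma~\ref{lem:higher} with $n=2$, and use \eqref{eq:conv}. This gives
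\[
\delta_j\lesssim\sum_{l\le j-10}\rho^{j-l}\mu_l+\sum_{i\le j-10}\rho^{(j-i)/2}\theta_i^{1/2}.
\]
Since $\sum_i\theta_i\le\rho^{30}$, the last sum has $\ell^2$ norm $\lesssim\rho^{20}$ as a function of $j$.

In both cases, Young's convolution inequality and \eqref{eq:musum} give $(\sum_j\delta_j^2)^{1/2}\lesssim\rho^6$. The sum in \eqref{eq:cross} is therefore $\lesssim\rho^2$ in absolute value, and $\big|\|Df_J(z)v\|-\Lambda\big|\lesssim\rho$. Together with \eqref{eq:diag}, this proves \eqref{eq:key}.
\end{proof}

\section{General case (proof of Theorem~\ref{thm:main})}\label{sec:main}

We use a localized form of the convex hull distortion of \cite{NN}. A map $\Phi$ on $X$ has \emph{local convex hull distortion $\delta$} if
\begin{equation}\label{eq:lchd}
\left|\,\Big\|\sum_i\lambda_i\frac{\Phi(y_i)-\Phi(x)}{\|y_i-x\|}\Big\|-\Big\|\sum_i\lambda_i\frac{y_i-x}{\|y_i-x\|}\Big\|\,\right|\le\delta
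\end{equation}
for every $x\in X$ and $t>0$, every finite family of points $y_i\in X$ with $\eps t\le\|y_i-x\|\le t/\eps$, and all real $\lambda_i$ with $\sum_i|\lambda_i|\le1$. Taking a single term shows that such a map is an embedding with distortion $\delta$.

\subsection{The limit map}

Let $x\in X$. The segment $[x,\pi_j(x)]$ lies in $U_{j-1}(x)$. By Lemma~\ref{lem:step}(i) and Proposition~\ref{prop:key}, $\|f_j(x)-f_{j-1}(x)\|\lesssim\rho^{30}r_j$. So the maps $f_j$ converge on $X$ to a map $F$, and
\begin{equation}\label{eq:tail}
\|F(x)-f_J(x)\|\le\rho^{30}r_J\qquad(x\in X,\ J\ge0).
\end{equation}

\begin{lemma}\label{lem:F}
The map $F\colon X\to\mathcal H$ has local convex hull distortion $4\eps$.
\end{lemma}

\begin{proof}
Given $x$ and $t$, let $J\ge0$ be the largest index with $t/\eps\le r_{J+1}$. If there is none, let $J=0$. Each admissible $y$ satisfies $\|y-x\|\ge\eps^2r_{J+2}\ge\rho^3r_J$. By \eqref{eq:tail}, replacing $F$ by $f_J$ changes each difference quotient by at most $2\rho^{27}$. This settles the case $J=0$.

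If $J\ge1$, then $[x,y]\subseteq U_J(x)$. Put $\sigma_y=(y-x)/\|y-x\|$. Lemma~\ref{lem:higher} gives
\[
\Big\|\frac{f_J(y)-f_J(x)}{\|y-x\|}-Df_J(x)\sigma_y\Big\|\lesssim\frac{\|y-x\|}{r_J}\le\rho .
\]
By \eqref{eq:mu} and \eqref{eq:h}, $\mu_J(\sigma_y)\lesssim\rho^{-10}\theta_J$, so $\mu_J(\sigma_y)\le1$. Now apply \eqref{eq:key} to $v=\sum_i\lambda_i\sigma_{y_i}$.
\end{proof}

Write $F=(F_0,F_1)$, with $F_0\colon X\to\R^d$ and $F_1\colon X\to\R^{10q}$. The first component is still high-dimensional, but a linear map can now reduce it.

\begin{lemma}\label{lem:coarse}
There is a linear map $\Pi\colon\R^d\to\R^{m'}$, with $m'=\cO(\eps^{-2}(k\log(1/\rho)+\log N(X,R)))$, such that $\Phi=(\Pi F_0,F_1)$ has local convex hull distortion $5\eps$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex hull of the unit balls of the subspaces
\[
\R(c-c')+\ran V_c+\ran V_{c'},\qquad c,c'\in C_1 .
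\]
We claim that $F_0(y)-F_0(x)\in4\|y-x\|\,\mathcal K$ for all $x,y\in X$.

Let $g_J=\pi_2\circ\dots\circ\pi_J$, with $g_1=\mathrm{id}$. By Lemma~\ref{lem:bessel}, $g_J$ is $2$-Lipschitz on each $U_J(x)$. As in \eqref{eq:tail}, the maps $g_J$ converge on $X$ to a map $g$ with $\|g-g_J\|\le\rho^{30}r_J$. We have $g(x)\in U_1(x)$ and $F_0=\pi_1\circ g$. Moreover,
\[
\pi_1=\sum_{\alpha\in A_1}\psi_\alpha^2\,p_\alpha,\qquad p_\alpha(z)=z-n_\alpha(z)\in c_\alpha+\ran V_\alpha .
\]
By \eqref{eq:amp}, $\|p_\alpha(g(x))-x\|\lesssim\rho^{30}r_1$ for $\alpha\in A_1(x)$. Write $z=g(x)$ and $z'=g(y)$.

If $\|y-x\|>r_2$, then $F_0(y)-F_0(x)$ is a convex combination of vectors $p_\gamma(z')-p_\alpha(z)$, each of which lies in $2\|y-x\|\,\mathcal K$.

Otherwise $r_{J+2}<\|y-x\|\le r_{J+1}$ for some $J\ge1$, and comparison with $g_J$ gives $\|z'-z\|\le3\|y-x\|$. Both $z$ and $z'$ lie in $B(x,7r_2)$. For a fixed $\gamma\in A_1(x)$,
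\[
F_0(y)-F_0(x)=\sum_\alpha\psi_\alpha(z')^2(I-Q_\alpha)(z'-z)+\sum_\alpha\big(\psi_\alpha(z')^2-\psi_\alpha(z)^2\big)\big(p_\alpha(z)-p_\gamma(z)\big).
\]
The first sum lies in $3\|y-x\|\,\mathcal K$. In the second, the absolute values of the coefficients add up to $\lesssim\|y-x\|/r_1$, and the vectors have norm $\lesssim\rho^{30}r_1$. So it lies in $\|y-x\|\,\mathcal K$, and the claim is proved.

Gaussian concentration gives $\omega(\mathcal K)^2=\cO(k+\log|C_1|)$, and Lemma~\ref{lem:pack} gives $|C_1|\le N(X,R)(80/\rho)^{4k}$. The set $\mathcal K$ is convex and symmetric. If $\Pi$ has independent $\mathcal N(0,1/m')$ entries, the matrix deviation inequality \cite[Theorem 9.1.1]{Ver} gives
\[
\mathbb E\sup_{v\in4\mathcal K}\big|\|\Pi v\|-\|v\|\big|=\cO\big(\omega(\mathcal K)/\sqrt{m'}\big).
\]
So for a suitable $m'$ of the stated order, some $\Pi$ makes this supremum at most $\eps$. By the claim, the combinations of difference quotients of $F_0$ that occur in \eqref{eq:lchd} lie in $4\mathcal K$. Lemma~\ref{lem:F} finishes the proof.
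\end{proof}

\subsection{Extension to the ambient space}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We extend the map $\Phi$ of Lemma~\ref{lem:coarse}, first point by point and then smoothly.

Let $u\notin X$, let $x$ be a nearest point of $X$ to $u$, and put $t=\|u-x\|$. For $y\in X\setminus\{x\}$ write
\[
s=\|y-x\|,\qquad\sigma_y=(y-x)/s,\qquad\zeta_y=(\Phi(y)-\Phi(x))/s .
\]
For a finite set of points $y$ with $\eps t\le s\le t/\eps$, the minimax theorem and \eqref{eq:lchd} give
\[
\min_{\|u'\|\le t}\max_y\big|\langle u-x,\sigma_y\rangle-\langle u',\zeta_y\rangle\big|
=\max_{\|\lambda\|_1\le1}\Big(\Big\langle u-x,\sum_y\lambda_y\sigma_y\Big\rangle-t\Big\|\sum_y\lambda_y\zeta_y\Big\|\Big)\le5\eps t .
\]
By compactness, a single $u'$ with $\|u'\|\le t$ works for all such $y$. Set
\[
\Psi(u)=\big(\Phi(x)+u',\sqrt{t^2-\|u'\|^2}\big),
\]
and set $\Psi=(\Phi,0)$ on $X$. If $\eps t\le s\le t/\eps$, then
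\[
\|\Psi(u)-\Psi(y)\|^2-\|u-y\|^2=s^2(\|\zeta_y\|^2-1)+2s\big(\langle u-x,\sigma_y\rangle-\langle u',\zeta_y\rangle\big)=\cO(\eps)\|u-y\|^2,
\]
because $t\le\|u-y\|$ and $s\le2\|u-y\|$. If $s<\eps t$, both distances are $(1+\cO(\eps))t$ by the triangle inequality. If $s>t/\eps$, both are $(1+\cO(\eps))s$. Thus $\Psi$ is a terminal embedding with distortion $\cO(\eps)$.

Next take a smooth Whitney partition of unity $(\chi_i)$ on $\R^d\setminus X$, with $\chi_i$ supported in a ball $B(w_i,\eps d_i)$, where $d_i=\dist(w_i,X)>0$. Its overlap and the numbers $d_i\|\nabla\chi_i\|_\infty$ are bounded in terms of $d$ and $\eps$. Off $X$, define
\[
\bar\Psi=\sum_i\chi_i\Psi(w_i),\qquad H=\Big(\sum_i\chi_i\big(\|\Psi(w_i)-\bar\Psi\|^2+\eps d_i^2\big)\Big)^{1/2},\qquad f=(\bar\Psi,H).
\]
On $X$ put $f=(\Psi,0)$. For $u\notin X$ and $y\in X$,
\[
\|f(u)-f(y)\|^2=\sum_i\chi_i(u)\big(\|\Psi(w_i)-\Psi(y)\|^2+\eps d_i^2\big)=(1+\cO(\eps))\|u-y\|^2 .
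\]
So $f$ is a terminal embedding with distortion $\cO(\eps)$ into $m'+10q+2$ dimensions. By the choice of $q$, this is the claimed bound in both cases.

Since $H>0$, the map $f$ is smooth off $X$. The values $\Psi(w_i)$ used near $u$ differ by $\cO(\dist(u,X))$, and $H(u)\ge\frac12\sqrt\eps\,\dist(u,X)$. Hence $\|Df\|$ is bounded off $X$ in terms of $d$ and $\eps$. This gives the Lipschitz bound for the endpoints of any segment that misses $X$. If the segment meets $X$ at a point $y$, apply \eqref{eq:emb} to $y$ and each endpoint.
\end{proof}

\section{Positive reach (proofs of Theorem~\ref{thm:reach} and Proposition~\ref{prop:linear})}\label{sec:reach}

By \cite[Theorem 4.18]{Fed}, a closed set $X$ has reach at least $\tau$ if and only if
\begin{equation}\label{eq:fed}
\dist\big(y-x,\Tan(X,x)\big)\le\frac{\|y-x\|^2}{2\tau}\qquad\forall\,x,y\in X .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
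Taking $E=\spn\Tan(X,x)$, we get $\beta_X(x,r)\le r/(2\tau)$ from \eqref{eq:fed}. Let $R=\frac\tau4(\eps/2k)^{C_0}$. Then $\int_0^{2R}\beta_X(x,r)\,dr/r\le R/\tau$, so the last part of Theorem~\ref{thm:main} applies. Lemma~\ref{lem:pack} with $R_*=\tau/4$ gives
\[
\log N(X,R)\le\log N(X,\tau/4)+\cO(k\log(2k/\eps)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
We attach thin leaves to a segment. Let $I_i=(2^{-i},2^{1-i})$ for $i\ge1$. Choose a $C^2$ function $\varphi\colon\R\to[0,1/100]$ with $|\varphi''|\le1$ that is positive exactly on $\bigcup_iI_i$. Let $(e_i)$ be dense in the unit sphere of $\R^{d-1}$, and put
\[
X=\big([0,1]\times\{0\}\big)\cup\bigcup_i\{(t,se_i)\colon t\in I_i,\ |s|\le\varphi(t)\}.
\]
This set is compact, and $N(X,1/16)\le20$. Its tangent cones are planes or half-planes over the intervals $I_i$, and they lie in the first coordinate axis elsewhere. The unit secants of the $i$th leaf fill the unit circle of its plane, so $S_X=S^{d-1}$.

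It remains to check \eqref{eq:fed} with $\tau=1/4$. Let $x,y\in X$ have first coordinates $t$ and $t+\Delta$. Suppose first that both coordinates lie in the same $I_i$. Then $y-x$ lies in the plane of that leaf, and by Taylor's theorem it is within $\Delta^2/2$ of $\Tan(X,x)$.

Otherwise $\varphi$ and $\varphi'$ vanish at some point of the closed interval between $t$ and $t+\Delta$. Then $\varphi(t)$ and $\varphi(t+\Delta)$ are at most $\Delta^2/2$, and $|\varphi'(t)|\le|\Delta|$. If $x=(t,\sigma\varphi(t)e_i)$ with $t\in I_i$ and $|\sigma|\le1$, the tangent cone contains $\Delta(1,\sigma\varphi'(t)e_i)$. If $\varphi(t)=0$, it contains $(\Delta,0)$. In either case this vector is within $2\Delta^2$ of $y-x$.
\end{proof}

\section{Bounded square function (proof of Theorem~\ref{thm:LP})}\label{sec:LP}

Call a metric space \emph{$(n,D)$-embeddable} if it has an injective map $f$ into $\R^n$ with $\mathrm{Lip}(f)\,\mathrm{Lip}(f^{-1})\le D$. We use the following gluing theorem of Zolotov, which is related to earlier work of Seo \cite{Seo}.

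\begin{lemma}[{\cite[Theorem 3]{Zol}}]\label{lem:glue}
Let $Y$ be a $\lambda$-doubling metric space, $\emptyset\ne Z\subseteq Y$ and $\vartheta\in(0,1]$. Suppose that $Z$, and each ball of $Y$ with center $y$ and radius $\vartheta\dist(y,Z)$, are $(n,D)$-embeddable. Then $Y$ is $(n',D')$-embeddable, where $n'$ and $D'$ depend only on $n$, $D$, $\vartheta$ and $\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:LP}]
It is enough to embed all finite subsets $Y\subseteq X$ with uniform parameters. Indeed, we can normalize these embeddings to be noncontracting and to vanish at a base point, and Tychonoff's theorem then gives an embedding of $X$. Each finite $Y$ is $\lambda^2$-doubling and satisfies $\beta_Y\le\beta_X$. We may compute $\beta_Y$ inside the finite-dimensional span of $Y$, by projecting the subspaces $E$ onto it. Write
\[
G_Y(y,r)=\int_r^\infty\beta_Y(y,t)^2\,\frac{dt}t,\qquad\delta=(4k)^{-C_0}.
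\]
If $G_Y(\cdot,0)\le\delta$, then Theorem~\ref{thm:main} with $\eps=1/2$ and $R>\operatorname{diam}Y$ shows that $Y$ is $(\cO(k^2),3)$-embeddable. We raise this bound in steps of $\delta/32$. Assume that all finite $Y\subseteq X$ with $G_Y(\cdot,0)\le M'-\delta/32$ are embeddable with uniform parameters, and let $Y\subseteq X$ be finite with $G_Y(\cdot,0)\le M'$.

Put $\sigma(y)=\inf\{r>0\colon G_Y(y,r)\le\delta\}$. Then $G_Y(y,\sigma(y))\le\delta$, with equality if $\sigma(y)>0$. Go through $Y$ in order of increasing $\sigma$, and keep a point $y$ if its distance to each previously kept point exceeds $\sigma(y)$. Let $Z$ be the set of kept points. Then $\dist(y,Z)\le\sigma(y)$ for all $y\in Y$. Each $z\in Z$ is the only point of $Z$ in $B(z,\sigma(z))$. Hence $G_Z(z,0)\le G_Y(z,\sigma(z))\le\delta$, and $Z$ is $(\cO(k^2),3)$-embeddable.

Now let $\vartheta=\sqrt\delta/4$. Fix $y\in Y$ with $\sigma=\sigma(y)>0$, and put $Y'=Y\cap B(y,\vartheta\sigma)$. For $y'\in Y'$ and $t\ge\sigma$ we have $B(y,t)\subseteq B(y',2t)$, so $\beta_Y(y,t)\le4\beta_Y(y',2t)$. Therefore $G_Y(y',2\sigma)\ge\delta/16$. Since also $\beta_{Y'}(y',t)\le2\vartheta\sigma/t$, we get
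\[
G_{Y'}(y',0)\le\Big(M'-\frac\delta{16}\Big)+\int_{2\sigma}^\infty\Big(\frac{2\vartheta\sigma}t\Big)^2\frac{dt}t=M'-\frac\delta{32}.
\]
So $Y'$ is embeddable with uniform parameters, and it contains the ball of $Y$ about $y$ of radius $\vartheta\dist(y,Z)$. If $\sigma(y)=0$, that ball is a single point. Lemma~\ref{lem:glue} now embeds $Y$ with uniform parameters. After at most $\lceil32M/\delta\rceil$ steps we reach the bound $M$.
\end{proof}

\end{document}
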